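# Sublinear interior point complexity for diff-convex problems on symmetric cones, with matching oracle lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Newton steps needed to find an approximately semi-critical point of $f-\nu$, where $f$ and $\nu$ are convex functions represented over symmetric cones. We assume a range condition on the subdifferentials and known analytic centres, but no non-degeneracy. Let $\tau$ be the relative accuracy, and let the subgradients of $\nu$ lie in a subspace of dimension $k$. Up to logarithms and factors polynomial in the size and the range constants, $\tau^{-(k-1)/(k+1)}$ steps suffice deterministically, and $\tau^{-k/(k+4)}$ in expectation with randomisation. Earlier global bounds have exponent at least one. For every $k\ge2$, both exponents are optimal among methods that access $\nu$ only through convex subproblems, even when $f$ is a known linear program of logarithmic size.

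**Keywords:** symmetric cone, diff-convex, interior point, oracle complexity, local search

**AMS Subject Classification:** 90C26, 90C51, 90C60

## 1. Introduction

Let $\mathcal K$ be a symmetric cone, and let $V=\{p\in\mathcal K\mid Ap=b\}$ be a bounded slice that meets its interior. The functions

$$f(y)=\max\{\langle B^*y+c,p\rangle\mid p\in V\},\qquad y\in\mathbb R^m,\tag{1}$$

include sums and maxima of Euclidean norms, and their differences $f-\nu$ model many location and clustering problems. Following Valkonen [17], we call $y$ an *$\epsilon$-semi-critical* point of $f-\nu$ if

$$\partial_{\epsilon_1}f(y)\cap\partial_{\epsilon_2}\nu(y)\ne\emptyset\quad\text{for some }\epsilon_1,\epsilon_2\ge0,\ \epsilon_1+\epsilon_2=\epsilon .$$

Write $\tau=\epsilon/\bar\epsilon$, where $\bar\epsilon$ is the scale of the data, and let $r$ be the total rank of the cones. Valkonen's primal-dual method needs $O(Mr\log\tau^{-1})$ steps, provided that a measure of proximity to singular Newton systems stays below $M$ [17, Theorem 4.8]. Without that hypothesis, he obtains $O(K\tau^{-1}\log\tau^{-1})$ steps for sequential convex programming (SCP) [17, Theorem 5.1], and $O(K\tau^{-2}\log^3\tau^{-1})$ for a filter method [17, Theorem 6.2 and Section 6.3]. Here $K$ is polynomial in the rank and in a centrality constant. The global bounds require suitable starting points. These are shown to exist when $f$ has a product structure and the ranges of the subdifferentials satisfy $\mathcal R(\partial\nu)\subset\psi\mathcal R(\partial f)$ with $\psi<1$.

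The exponent one also appears in the later analysis of the nonsmooth DC algorithm [1], and in potential reduction methods for nonconvex quadratic programs [8, 19]. We know of no smaller exponent for the present problem that holds in general dimension, uniformly in the data.

We obtain such exponents. Let the subgradients of $\nu$ lie in a subspace of dimension $k$; the choice $k=m$ is always possible. Under the range condition, and with known analytic centres, Theorem 4.1 gives

$$\tilde O\big(\sqrt r\,\Lambda^{(k-1)/(k+1)}\big)\quad\text{and}\quad\tilde O\big(\sqrt r\,\Lambda^{k/(k+4)}\big),\qquad \Lambda=\frac{3k\varrho}{(1-\psi)\tau},$$

for the number of Newton steps of a deterministic method and the expected number of a randomised one. The symbol $\tilde O$ hides only logarithms and absolute constants. The roundness constant $\varrho$ can be taken to be at most $r$ under the product assumption of [17]. Thus the dependence on accuracy is polylogarithmic for $k=1$, and is $\tau^{-1/3}$ for $k=2$, whatever the value of $m$.

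As in [17, Theorem 5.1], the methods also accept a general convex $\nu$ given by an oracle. In that setting, Theorem 6.5 shows that neither exponent can be lowered for any $k\ge2$, even at the price of an arbitrary polynomial in the rank of the cone of $f$.

The closest earlier work concerns smooth functions on a $k$-dimensional cube, where a gradient of norm $\sqrt\epsilon$ corresponds to our accuracy $\epsilon$. Vavasis [18] showed that grid search accelerates gradient descent. The cut-and-flow method of Bubeck and Mikulincer [6] attains the smooth counterpart of our deterministic exponent. The recent preprint [21] studies randomisation and lower bounds for the smooth problem, and we claim nothing new for that problem.

The smooth results do not directly give ours. A difference of Moreau envelopes is smooth [15, 16], but the direct passage back to semi-criticality needs a gradient of order $\epsilon$, which doubles the exponents. Moreover, the smooth problem in the plane has complexity $\epsilon^{-1/4}$ [10, 18], so our lower bound shows that the nonsmooth problem is strictly harder there.

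Our search strategies are adapted from [6] and from discrete local search [2, 12]. The new ingredient in the upper bound is Lemma 3.2. It uses the envelope only to compare grid points, while unregularised SCP steps provide the descent. The new ingredient in the lower bound is a conversion of discrete Morse functions [9] into diff-convex functions with only a logarithmic loss in accuracy.

Section 2 gives the assumptions. Section 3 studies the envelope, and Section 4 presents the methods. Section 5 constructs the hard functions, and Section 6 derives the lower bounds. Section 7 discusses the scope of the results.

## 2. Preliminaries

We refer to [7] for Jordan algebras. The data of $f$ and $\nu$ carry subscripts, and $r=r_f+r_\nu$. The Euclidean unit ball is $\mathbb B$. The *analytic centre* of $V$ is the maximiser of $\log\det p$ over $V$.

**Assumption 2.1.** The functions $f$ and $\nu$ have the form (1), and we know constants $\psi\in(0,1)$, $\varrho\ge1$ and $\bar\epsilon,\bar\epsilon_\nu>0$ such that:

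(i) $\mathbb B\subset B_fV_f\subset\varrho\mathbb B$ and $B_\nu V_\nu\subset\psi B_fV_f$.

(ii) $|\langle c_f,\cdot\rangle|\le\bar\epsilon$ on $V_f$, and $|\langle c_\nu,\cdot\rangle|\le\bar\epsilon_\nu$ on $V_\nu$.

The analytic centres of $V_f$ and $V_\nu$ are given.

**Remark 2.1.** The set $BV$ is the closure of the range of the subdifferential, so the last inclusion in (i) follows from the range condition of [17]. We may take $\bar\epsilon=\|V_f\|\|c_f\|$, which is one term of the scale used there.

Under [17, Assumption 5.4], the analytic centre is an explicit element $a^{-1}$ with $a\in\mathcal R(A_f^*)$ and $B_fa^{-1}=0$. For $p\in V_f$, the scaled point $\tilde p=Q_a^{1/2}p\in\mathcal K_f$ has trace $r_f$, whence $\|\tilde p-e\|\le r_f$. Conversely, $\|\tilde p-e\|\le1$ implies $\tilde p\in\mathcal K_f$. Thus $B_fV_f$ lies between an ellipsoid centred at zero and its $r_f$-fold dilation. The ellipsoid is full-dimensional by the standing assumption [17, (4)]. A linear change of $y$, which preserves semi-criticality, then gives (i) with $\varrho\le r_f$.

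All Newton steps will be taken within the following standard procedure.

**Lemma 2.2** ([13, Section 3.2]). *Let $V$ be as in (1), with a cone of rank at most $r$. Let $q$ be a concave quadratic function whose oscillation on $V$ is at most $W$. Started at the analytic centre, the short-step barrier method maximises $q$ over $V$ to accuracy $\eta$ in $O(\sqrt r\log(2+rW/\eta))$ Newton steps.*

The initialisation works as follows. At the centre $p$, every $u$ in the unit Dikin ellipsoid satisfies $\langle\nabla q(p),u\rangle=(q(p+u)-q(p-u))/2\le W/2$. Hence $p$ is nearly central for a barrier parameter $\mu$ of order $W$, and the method reduces $\mu$ to order $\eta/r$.

## 3. The envelope and the descent phase

### 3.1. Convex subproblems

Suppose Assumption 2.1 holds and $0<\epsilon\le\bar\epsilon$. Let $U\supset B_\nu V_\nu$ be a subspace of dimension $k\ge1$, with orthogonal projection $\Pi$. Set

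$$\eta=\frac\epsilon4,\quad R=\frac{3\bar\epsilon}{1-\psi},\quad\gamma=\frac R\varrho,\quad\gamma'=\frac{R^2}\eta,\quad\Lambda=\frac{kR\varrho}\epsilon,\quad L=\log\Big(r\Lambda+\frac{r\bar\epsilon_\nu}\epsilon\Big).$$

Let $X=[-2R,2R]^k$ in orthonormal coordinates of $U$.

By a *minorant* we mean an affine function $l\le\nu$. Its slope $z$ belongs to $B_\nu V_\nu$. For $x\in U$, define

$$\Theta(x,y,l)=f(y)-l(y)+\frac{\|x-\Pi y-\gamma z\|^2}{2\gamma}+\frac{\|y-\Pi y\|^2}{2\gamma'},\qquad\Phi(x)=\min_{y,l}\Theta(x,y,l).$$

The function $\Theta$ is convex in $(x,y)$ for fixed $l$, and in $(x,l)$ for fixed $y$. Expanding the square separates $y$ from $l$:

$$\Theta=\Big[f(y)+\frac{\|x-\Pi y\|^2}{2\gamma}+\frac{\|y-\Pi y\|^2}{2\gamma'}\Big]-\Big[l(x)-\frac\gamma2\|z\|^2\Big].$$

The minimax theorem therefore gives

$$\begin{aligned}\Phi(x)={}&\max_{p\in V_f}\Big\{\langle B_f^*x+c_f,p\rangle-\frac\gamma2\|\Pi B_fp\|^2-\frac{\gamma'}2\|B_fp-\Pi B_fp\|^2\Big\}\\&-\max_{p\in V_\nu}\Big\{\langle B_\nu^*x+c_\nu,p\rangle-\frac\gamma2\|B_\nu p\|^2\Big\}.\end{aligned}\tag{2}$$

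**Lemma 3.1.** *Each of the following subproblems can be solved in $O(\sqrt rL)$ Newton steps.*

*(S1) Given $x\in X$, find a number $\phi(x)$ with $|\phi(x)-\Phi(x)|\le\eta$, and a minorant $l$ with $\min_y\Theta(x,y,l)\le\Phi(x)+\eta$.*

*(S2) Given a minorant $l$, find $y$ with $f(y)-l(y)\le\inf(f-l)+\eta$. Every such $y$ has $\|y\|\le R$.*

*(S3) Given $y\in R\mathbb B$, find a minorant $l$ with $l(y)\ge\nu(y)-\eta$.*

*Proof.* For (S1), solve both problems in (2) to accuracy $\eta$. For (S3), do the same with the problem defining $\nu(y)$.

For (S2), Assumption 2.1 gives $f(y)-\langle z,y\rangle\ge(1-\psi)\|y\|-\bar\epsilon$ and $f(0)\le\bar\epsilon$. This proves the norm bound. It also shows that the minimiser $y^*$ of $f-l+\|\cdot\|^2/(2\gamma')$ is $\eta/2$-optimal for $f-l$. By duality, $y^*=\gamma'(z-B_fp^*)$, where $p^*$ maximises

$$\langle c_f,p\rangle-\tfrac{\gamma'}2\|B_fp-z\|^2$$

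over $V_f$. Solve this problem to accuracy $\eta'=\eta^2/(32\varrho^2\gamma')$. The result $p$ satisfies $\gamma'\|B_f(p-p^*)\|^2\le2\eta'$, so $y=\gamma'(z-B_fp)$ is within $\eta/(4\varrho)$ of $y^*$. Since $f-l$ is $2\varrho$-Lipschitz, $y$ solves (S2).

Each quadratic above has oscillation $O(\epsilon\Lambda^2+\bar\epsilon_\nu)$, and each tolerance is at least a constant times $\epsilon/\Lambda^2$. Lemma 2.2 completes the proof. □

The solver is deterministic, so $\phi$ is a fixed function on $X$.

### 3.2. Descent between grid points

For $n\ge2$, let $\mathcal G\subset X$ be the grid with $n$ points per side and spacing $\delta=4R/(n-1)$. Two grid points are *neighbours* if they belong to a common closed grid cube. Put

$$h=\frac{k\delta^2}{8\gamma}+5\eta,\qquad I=\lfloor2h/\eta\rfloor+1=O(1+\Lambda/n^2).\tag{3}$$

**Algorithm 3.1: Descent phase from $x\in\mathcal G$**

1. Obtain $l_0$ from (S1).
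2. For $j=0,\dots,I-1$, obtain $y_{j+1}$ from (S2) for $l_j$, and then $l_{j+1}$ from (S3) for $y_{j+1}$. If $l_{j+1}(y_{j+1})-l_j(y_{j+1})\le2\eta$, stop with success and return $y_{j+1}$.
3. Return a grid point $x^+$ nearest to $\Pi y_I+\gamma z_I$, where $z_j$ is the slope of $l_j$.

**Lemma 3.2.** *On success, Algorithm 3.1 returns an $\epsilon$-semi-critical point. Otherwise:*

*(i) $\phi(x^+)<\phi(x)-h$.*

*(ii) A chain of neighbours joins $x$ to $x^+$ within $\{\phi\le\phi(x)+h\}$.*

*If Step 2 is run without an iteration limit, from any minorant, it succeeds within $O(\Lambda)$ iterations.*

*Proof.* We always have $z_j\in\partial_\eta f(y_{j+1})$. If the test holds, then $\nu(y_{j+1})-l_j(y_{j+1})\le3\eta$, so $z_j\in\partial_{3\eta}\nu(y_{j+1})$. This proves the first claim.

Let $y_0$ minimise $\Theta(x,\cdot,l_0)$, and write $\Psi_j=f(y_j)-l_j(y_j)$. Then $\Psi_0\le\Phi(x)+\eta$. As long as the test fails,

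$$\Psi_{j+1}+2\eta<f(y_{j+1})-l_j(y_{j+1})\le\Psi_j+\eta.\tag{4}$$

For $j\ge1$, the number $\Psi_j$ is within $\eta$ of $(f-\nu)(y_j)$. The oscillation of $f-\nu$ on $R\mathbb B$ is at most $4R\varrho$, so the last claim follows.

When $\|y\|\le R$, the point $\Pi y+\gamma z$ lies in $X$, and the last term of $\Theta$ is at most $\eta/2$. Hence

$$\phi(x^+)\le\Theta(x^+,y_I,l_I)+\eta\le\Psi_I+\frac{k\delta^2}{8\gamma}+\frac{3\eta}2\le\phi(x)+h-I\eta,$$

which gives (i).

For (ii), join the triples

$$(x,y_0,l_0),\quad(\Pi y_1+\gamma z_0,y_1,l_0),\quad(\Pi y_1+\gamma z_1,y_1,l_1),\quad\dots,\quad(\Pi y_I+\gamma z_I,y_I,l_I)$$

by segments. By (4), $\Theta\le\Phi(x)+3\eta$ at each triple. On each segment either $y$ or $l$ is constant, so convexity gives the same bound along the whole polygon.

Let $(x',y,l)$ lie on the polygon. Round $x'$ randomly to a vertex $v$ of the smallest grid face containing it, with $\mathbb Ev=x'$. Each coordinate has variance at most $\delta^2/4$, so

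$$\mathbb E\,\Theta(v,y,l)\le\Theta(x',y,l)+k\delta^2/(8\gamma).$$

Some such vertex therefore has $\phi(v)\le\phi(x)+h$. Subdivide the polygon so that consecutive points $x'$ share a grid cube, and choose such a vertex for each. Consecutive choices are neighbours. The first is $x$, and the last is a neighbour of $x^+$. □

## 4. Two globally convergent methods

Both methods stop as soon as a descent phase succeeds. If the prescribed $n$ is less than 2, they instead run Step 2 of Algorithm 3.1 without a limit.

**Algorithm 4.1: Bisection method**

1. Set $n=\lfloor\Lambda^{1/(k+1)}\rfloor$ and $Q=\mathcal G$. Choose any $x\in Q$.
2. Let $H$ be a median slice of the box $Q$, perpendicular to a longest side. Let $x^*$ minimise $\phi$ over $H\cup\{x\}$.
3. Run a descent phase from $x^*$, and replace $x$ by its result.
4. Replace $Q$ by the box of $Q\setminus H$ containing $x$, and return to Step 2.

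**Algorithm 4.2: Sampling method**

1. Set $n=\lfloor\Lambda^{2/(k+4)}/3\rfloor$. Draw $T=\lceil(3n)^{k/2}\rceil$ independent uniform points of $\mathcal G$. Let $x_0$ minimise $\phi$ among them.
2. Run a descent phase from $x_0$, with result $x_1$.
3. By breadth-first search, find the connected component of $S=\{x\in\mathcal G\mid\phi(x)<\phi(x_0)\}$ containing $x_1$. Let $x_2$ minimise $\phi$ on this component.
4. Run a descent phase from $x_2$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, and $B_\nu V_\nu$ lies in a given subspace of dimension $k\ge1$. Let $\tau=\epsilon/\bar\epsilon\in(0,1]$,*

$$\Lambda=\frac{3k\varrho}{(1-\psi)\tau},\qquad L=\log(r\Lambda+r\bar\epsilon_\nu/\epsilon).$$

*Both methods always return an $\epsilon$-semi-critical point of $f-\nu$. With absolute implied constants:*

*(i) Algorithm 4.1 takes $O\big(\sqrt r\,\Lambda^{(k-1)/(k+1)}L\log\Lambda\big)$ Newton steps.*

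*(ii) Algorithm 4.2 takes $O\big(\sqrt r\,\Lambda^{k/(k+4)}L\big)$ Newton steps in expectation.*

*Proof.* By Lemma 3.1, it suffices to count subproblems. If $n<2$, then $\Lambda^{2/(k+1)}<4$ in case (i), and $\Lambda^{4/(k+4)}<36$ in case (ii). The $O(\Lambda)$ bound of Lemma 3.2 is then sufficient. Assume $n\ge2$.

(i) We maintain the following invariant: $x\in Q$, and $\phi>\phi(x)+h$ at every grid point outside $Q$ that has a neighbour in $Q$. It holds initially.

Suppose the phase from $x^*$ fails. Since $\phi(x^*)\le\phi(x)$, the chain of Lemma 3.2(ii) cannot leave $Q$. Its end $x^+$ has $\phi(x^+)+h<\phi(x^*)\le\min_H\phi$. Thus $x^+\in Q\setminus H$. The outer neighbours of the new box lie in $H$ or are outer neighbours of the old box, so the invariant persists.

Each round at least halves $|Q|$, and $Q$ stays non-empty. Some phase therefore succeeds within $k\log_2n+1=O(\log\Lambda)$ rounds. By (3), a round uses $O(n^{k-1}+\Lambda/n^2)=O(\Lambda^{(k-1)/(k+1)})$ subproblems.

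(ii) If the first phase fails, then $x_1\in S$ and $\phi(x_2)+h\le\phi(x_1)+h<\phi(x_0)$. If the second phase also failed, its chain would stay in $S$ and end at a value below $\phi(x_2)$. This contradicts the choice of $x_2$.

A further independent sample has a value strictly below those of all $T$ samples with probability at most $1/(T+1)$. Hence $\mathbb E|S|\le n^k/(T+1)$. The search evaluates $\phi$ at no more than $3^k|S|$ points. The expected number of subproblems is therefore $O((3n)^{k/2}+\Lambda/n^2)=O(\Lambda^{k/(k+4)})$. □

**Example 4.2.** In the planar Weber problem, let the attracting weights sum to one and the repelling weights to $\psi<1$. Then $k=2$ and $\varrho=1$, and $\tilde O(\sqrt r\,((1-\psi)\tau)^{-1/3})$ Newton steps suffice.

**Remark 4.1.** The conic form of $\nu$ is used only in (S1) and (S3). Let $\nu$ be any finite convex function with $\mathcal R(\partial\nu)\subset U\cap\psi B_fV_f$. Then (S3) needs one value and subgradient. The part of (S1) involving $\nu$ needs one minimisation of $\nu+\|x-\cdot\|^2/(2\gamma)$.

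Values and subgradients suffice for this too. The ellipsoid method on the ball of radius $R$ about $x$ in $U$ reaches accuracy $\eta/2$ with $O(k^2\log\Lambda)$ calls. The maximum of the collected tangents would have produced the same answers, so replacing $\nu$ by it lowers the minimum by at most $\eta/2$. This maximum has the form (1) over a simplex, and Lemma 2.2 supplies the minorant. Both exponents are therefore retained, with an extra factor polynomial in $k$ and $\log\Lambda$.

## 5. Diff-convex functions from labelled grids

In Sections 5 and 6 we fix $k=m\ge2$. Implied constants may depend on $m$, and distances are in the maximum norm.

A *subproblem oracle* for $\nu$ accepts any proper convex function $\chi$. It returns $\inf(\nu+\chi)$, the set of minimisers, and $\partial\nu$ at each minimiser. This covers values, subgradients, conjugates and proximal points.

### 5.1. The construction

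A *cell* of $[0,n]^m$ is a product of factors $\{j\}$ or $[j-1,j]$ with $j$ an integer. A *labelling* assigns to each cell $a$ an integer $g(a)\in[0,N]$, subject to two conditions:

- $a\subset b$ implies $g(a)\le g(b)$.
- Each cell occurs in at most one *pair* $a\subsetneq b$ with $g(a)=g(b)$.

In a pair, $a$ is necessarily a facet of $b$. Unpaired cells are *critical*. This is a special case of a discrete Morse function [9].

Call a cell *leading* if it is critical or is the larger member of a pair. Let $a^+$ be the leading cell equal to or paired with $a$. Then

$$b\text{ leading},\quad b\supset a,\quad g(b)\le g(a)\quad\Longrightarrow\quad b=a^+.\tag{5}$$

Let $n\ge2$ be a power of two, and $N\ge n$. Take the least positive integer $\lambda$ for which the numbers

$$P=16\lambda,\qquad w=4\sinh\lambda,\qquad E=3mP(N+1)$$

satisfy $w^2>6E$. Then $\lambda=O(\log N)$ and $w^2=O(N\log N)$. Define

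$$\omega(s)=\lambda-\operatorname{dist}(s,4\lambda\mathbb Z),\qquad Y(s)=\int_0^se^{\omega},\qquad Z(s)=\int_0^se^{-\omega}.$$

Both $Y$ and $Z$ increase by $w$ over every interval of length $4\lambda$. Since $\omega$ is 1-Lipschitz, with $\Delta=|s-s'|$ we have

$$|Y(s)-Y(s')|e^{-\omega(s)},\ \ |Z(s)-Z(s')|e^{\omega(s)}\ \in\ [1-e^{-\Delta},\,e^\Delta-1].\tag{6}$$

Let $\ell$ be the convex function with $\ell(0)=0$ and $\ell'(Y(s))=Z(s)$. Put $f_0(y)=\sum_i\ell(y_i)$. We apply $Y$ to vectors coordinatewise.

Fix a labelling $g$, a leading cell $b$ and a coordinate $i$. Let $[\alpha,\beta]$ be the $i$th factor of $Pb$. We call $i$ *free* for $b$ if $b$ is paired with a facet that differs from it in coordinate $i$. Define $u:\mathbb R\to\mathbb R$ as follows.

- If $i$ is free, put $u\equiv1/4$ when the paired facet is at the end $\beta$, and $u\equiv-1/4$ when it is at $\alpha$.
- Otherwise, put $u=1$ to the left of $(\alpha+\beta)/2$, and $u=-1$ from that point on.

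Let $\pi(s)$ be the point of $[\alpha,\beta]$ nearest to $s-u(s)$. It is nondecreasing in $s$. Let $G_{b,i}$ be the primitive of

$$\big(Z(s)-Z(\pi(s))\big)e^{\omega(s)}$$

with minimum zero. The minimum is attained in $[\alpha,\beta]$. We have

$$G_{b,i}\le2P\ \text{ on }[\alpha-1,\beta+1],\qquad G_{b,i}(s)\ge w^2\ \text{ if }\operatorname{dist}(s,[\alpha,\beta])\ge P/2.\tag{7}$$

The first bound follows from (6), because $|s-\pi(s)|\le1$ on that interval. For the second, integrate over $[\beta+4\lambda,\beta+8\lambda]$, where $Z(s)-Z(\pi(s))\ge w$, and argue symmetrically on the left.

Finally, set

$$F_b(s)=3mP\,g(b)+\sum_iG_{b,i}(s_i),\qquad\nu_b=f_0-F_b\circ Y^{-1},\qquad\nu_0=\max_{b\text{ leading}}\nu_b.$$

Each $\nu_b$ is separable, with nondecreasing partial derivatives $Z(\pi(s_i))$. Hence $\nu_0$ is convex, and its subgradients lie in $[0,4nw]^m$.

### 5.2. Location of the semi-critical points

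**Lemma 5.1.** *Suppose $\operatorname{dist}(s,Pa)>1$ for every critical cell $a$. Then every $z\in\partial\nu_0(Y(s))$ satisfies*

$$\sum_i|Z(s_i)-z_i|e^{\omega(s_i)}\ge1/5.$$

*Proof.* Call $b$ *active* if it minimises $F_b(s)$. The vector $z$ is a convex combination of subgradients of active $\nu_b$. It therefore suffices to find $v\in\{0,\pm1\}^m$ such that

$$\sum_{i:\,v_i\ne0}v_iG_{b,i}'(s_i)\ge1/5\quad\text{for all active }b.$$

All derivatives used below exist, since $\pi$ jumps only at the midpoint of a non-degenerate factor that is not free. By (6), $|G'_{b,i}|\ge0.63$ when $|s_i-\pi(s_i)|\ge1$. It is at least $0.22$ when this distance is at least $1/4$, and at most $0.29$ when the distance equals $1/4$.

If $s_i\le-1$ for some $i$, take $v=-e_i$. If $s_i\ge nP+1$, take $v=e_i$.

Otherwise, call $i$ *low* if $\operatorname{dist}(s_i,P\mathbb Z)<1$, *central* if this distance is $P/2$, and *sloped* in the remaining cases. Define a cell $a$ as follows. In a low coordinate, its factor is the integer nearest to $s_i/P$. In the other coordinates, its factor is the unit interval containing $s_i/P$.

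Then $\operatorname{dist}(s,Pa)<1$, so $a$ is not critical. By (7), $F_{a^+}(s)<3mP(g(a)+1)\le E$. Every active $b$ therefore satisfies

$$g(b)\le g(a),\qquad\operatorname{dist}(s,Pb)<P/2.$$

In a low or central coordinate, the factor of $b$ thus contains that of $a$. In a sloped coordinate, it contains the integer nearest to $s_i/P$.

For sloped $i$, let $v_i=\pm1$ point away from the nearest multiple of $P$. Put $v_i=0$ elsewhere. For active $b$ and sloped $i$, we have $v_iG'_{b,i}(s_i)\ge0.63$, unless $i$ is free for $b$ and $s_i\in[\alpha,\beta]$. In that exceptional case the term has modulus in $[0.22,0.29]$. It is negative only if the paired facet is at the end nearest to $s_i$.

*At least two sloped coordinates.* A cell has at most one free coordinate, so the sum is at least $0.63-0.29>1/5$.

*No sloped coordinate.* Every active cell contains $a$, so by (5) only $a^+$ is active. In its free coordinate $i$, either $s_i$ is the midpoint or it is within 1 of the end carrying the paired facet. In both cases $|s_i-\pi(s_i)|\ge1/4$, and one of $\pm e_i$ works.

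*One sloped coordinate $i$.* The vector $v$ works unless some active $b$ gives a negative exceptional term. Such a $b$ contains $a$, so $b=a^+$. Its paired facet $a'$ is degenerate in coordinate $i$, whereas $a$ is not. Hence $a=b$. Every active cell contains $a'$, and $g(a')=g(a)$. By (5), $b$ is the only active cell, and $-v$ works. □

**Lemma 5.2.** *Let $\theta=1/(50m)$. If $\partial_{\theta^2}f_0(Y(s))\cap\partial_{\theta^2}\nu_0(Y(s))\ne\emptyset$, then $\operatorname{dist}(s,Pa)\le2$ for some critical cell $a$.*

*Proof.* The Brøndsted–Rockafellar theorem [5] states that a $\theta^2$-subgradient at $y$ is within $\theta$, in the dual norm, of a subgradient at a point within $\theta$ of $y$. Apply it to a common element $z$, using the norm $(\sum_ie^{-2\omega(s_i)}y_i^2)^{1/2}$. We obtain $z'\in\partial\nu_0(Y(s'))$ and $z''=\nabla f_0(Y(s''))$.

By (6), $s'$ and $s''$ are within $2\theta$ of $s$. Using (6) again,

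$$|Z(s_i')-z_i'|e^{\omega(s_i')}\le e^{2\theta}\big(2(e^{2\theta}-1)+2\theta\big)\le9\theta.$$

Since $9m\theta<1/5$, Lemma 5.1 places $s'$ within 1 of $Pa$ for some critical $a$. □

### 5.3. Conic representation and locality

**Proposition 5.3.** *Let $\epsilon=\theta^2/2$. There is a function $f$, depending only on $m,n,N$, and for each labelling $g$ a polyhedral convex function $\nu_g$, with the following properties.*

*(i) The function $f$ has the form (1) over a non-negative orthant, with $r_f=O(\log N)$. After rescaling $y$, Assumption 2.1(i) holds with $\psi=1/2$ and $\varrho=\sqrt m$. We may take $\bar\epsilon=O(n^2N\log N)$.*

*(ii) If $Y(s)$ is $\epsilon$-semi-critical for $f-\nu_g$, then $s/P$ is within distance 1 of a critical cell.*

*(iii) A subproblem query $\chi$ can be answered from the labels of $O(1)$ cells, and these cells do not depend on $g$.*

*Proof.* Let $\Sigma$ be the set of multiples of $1/(100m^2)$ in $[-2nP,2nP]$. Let $\tilde\ell$ be the maximum of the tangents to $\ell$ at the points $Y(\sigma)$, $\sigma\in\Sigma$. Put $f(y)=\sum_i\tilde\ell(y_i)$. Then $f\le f_0$. By (6),

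$$f_0(Y(s))-f(Y(s))\le m(100m^2)^{-2}\le\epsilon\quad\text{when }\|s\|_\infty\le2nP.$$

Up to constants, the univariate terms of the functions $\nu_b$ come from a finite list independent of $g$. Each is affine outside a compact interval. Replace them by piecewise linear interpolants on a fixed mesh, fine enough that each $\nu_b$ increases by at most $\epsilon$. Let $\nu_g$ be the resulting maximum. It is polyhedral, has subgradients in $[0,4nw]^m$, and satisfies $\nu_0\le\nu_g\le\nu_0+\epsilon$.

(i) We have $\tilde\ell(t)=\max\{zt-z^*\mid(z,z^*)\in\mathcal P\}$, where $\mathcal P$ is the convex hull of the points $(Z(\sigma),\ell^*(Z(\sigma)))$, $\sigma\in\Sigma$. We represent $\mathcal P$ by the reflection technique of [3, 11].

Let $\mathcal P_c$ be the hull of the points with $\sigma\le c$. For $c\in4\lambda\mathbb Z$, the function $\omega$ is symmetric about $c$. Consequently

$$(z,z^*)\mapsto(z,z^*)+2(Z(c)-z)(1,Y(c))$$

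maps the point with parameter $\sigma$ to the point with parameter $2c-\sigma$. The hull of $\mathcal P_c$ and its image is

$$\{(z,z^*)+t(1,Y(c))\mid(z,z^*)\in\mathcal P_c,\ 0\le t\le2(Z(c)-z)\}.$$

Two further non-negative variables thus double the parameter interval. Start with convex combinations of the $O(\lambda)$ points in the first interval of length $4\lambda$, and double $\log_2(16n)$ times. The resulting polytope is bounded and has a strictly positive point. Taking $m$ copies gives $r_f=O(\log N)$, $B_fV_f=[-8nw,8nw]^m$, and $|\langle c_f,\cdot\rangle|\le m(8nw)^2$ on $V_f$. This proves (i).

(ii) Let $z$ be a common $\epsilon$-subgradient at $y=Y(s)$. Then $z\in[0,Z(nP)]^m$. If $s_i>2nP$, moving $y_i$ to $Y(nP)$ lowers $f-\langle z,\cdot\rangle$ by at least $w^2>\epsilon$, which is impossible. The case $s_i<-2nP$ is excluded in the same way. The approximation bounds now give $z\in\partial_{2\epsilon}f_0(y)\cap\partial_{2\epsilon}\nu_0(y)$, and Lemma 5.2 applies.

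(iii) Let $\hat s$ be the projection of $s$ onto $[0,nP]^m$. Define a separable convex function $\bar\nu$ by $\bar\nu(0)=0$ and $\partial_i\bar\nu(Y(s))=Z(\hat s_i)$. It does not depend on $g$. Comparing derivatives gives

$$(\bar\nu-\nu_b)(Y(s))\ge F_b(\hat s).$$

If $\hat s\in Pb$, the left side is at most $3mPN+2mP$. This follows from (7), since the $i$th partial derivatives of $\bar\nu$ and $\nu_b$ then agree once $|s_i-\hat s_i|\ge1$. Hence $|\nu_g-\bar\nu|\le E$. Moreover, by (7), only cells with $\operatorname{dist}(\hat s,Pb)<P/2$ contribute to $\nu_g$ near $Y(s)$.

If $\bar\nu+\chi$ is unbounded below, so is $\nu_g+\chi$. Otherwise, the answer is determined by $\nu_g$ near the set

$$\mathcal A=\{\bar\nu+\chi\le\inf(\bar\nu+\chi)+3E\}.$$

For $y=Y(s)$ and $y'=Y(s')$ in $\mathcal A$, convexity of $\chi$ gives

$$\tfrac12\big(\bar\nu(y)+\bar\nu(y')\big)-\bar\nu\big(\tfrac{y+y'}2\big)\le3E.$$

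If $y_i<y_i'$, the $i$th term $\bar\nu_i$ contributes $\frac12\int_{y_i}^{y_i'}\min(t-y_i,y_i'-t)\,d\bar\nu_i'(t)$ to the left side. Suppose $\hat s_i'-\hat s_i\ge12\lambda$. Then the middle one of three consecutive periods alone contributes at least $w^2/2>3E$, a contradiction. Thus $\hat s$ varies by less than $P$ on $\mathcal A$, and only $O(1)$ cells $b$ are relevant. For each, its status as a leading cell and the function $\nu_b$ are determined by the labels of the cells meeting it. □

## 6. Lower bounds

### 6.1. Hidden paths

The *height* of a lattice point is its last coordinate. A *rising path* is a self-avoiding lattice path $v_0=0,\ v_1=e_m,\ v_2,\dots$ of nondecreasing height. It has *width* at most $M$ if it has at most $M$ vertices at each height. A *probe* of a vertex returns the initial segment of the path ending there, or reports that the vertex is not on the path.

**Lemma 6.1.** *Fix $n$ and $M$. Each rising path of width at most $M$ in $[0,n]^m$ defines a labelling, with $N=O(nM)$, whose only critical cell is the end of the path. The label of a cell is determined by probing its vertices.*

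*Proof.* Put $H_j=m^2n+j(M+m)$, and assign labels as follows.

- The vertex $v_t$ and the edge $[v_t,v_{t+1}]$ receive $-t$.
- Consider a cell at height zero other than the origin. Let $u$ be its upper corner, and $i$ the last index with $u_i>0$. Its label is $m\sum_ju_j$ plus the number of its non-degenerate factors other than the $i$th.
- If $j\ge1$ and $\sigma\times\{j\}$ is not a vertex or edge of the path, then $\sigma\times\{j\}$ and $\sigma\times[j-1,j]$ receive $H_j+\dim\sigma$.
- Let $[v_{t-1},v_t]$ be a horizontal path edge at height $j$, and let $t_j$ be the first index at that height. The square directly below this edge and the vertical edge directly below $v_t$ receive $H_j-M+t-t_j$.

These rules cover every cell. The labels in the second rule lie in $[1,H_0]$. They increase strictly under inclusion, except between cells that have the same upper corner and differ only in factor $i$.

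The labels in the fourth rule lie strictly between $H_{j-1}+m$ and $H_j$. They therefore exceed the labels of the top and bottom faces concerned. The other vertical edge of the square lies below $v_{t-1}$. It has a smaller label, by the fourth rule or, if $t-1=t_j$, by the first.

For cells in the third rule, all proper faces have smaller labels, except for the stated pair. Thus every cell other than the final vertex occurs in exactly one pair. Adding $(n+1)M$ makes the labels non-negative. Each rule uses only the path up to its last vertex in the given cell. □

By Proposition 5.3, a method that finds an $\epsilon$-semi-critical point with $q$ oracle calls yields a strategy that probes the end of the path within $O(q+1)$ probes. It remains to hide the end of a path of small width. We use the clock coordinates of Zhang [20] and multiscale unpredictable walks, in the spirit of [4, 6, 14].

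**Lemma 6.2.** *Let a random path continue a fixed initial segment by consecutive blocks $1,\dots,T$, adapted to a filtration $(\mathcal F_t)$. Suppose that, for every vertex $v$ and all $t\ge0$, $d\ge1$,*

$$\mathbb P(v\text{ lies in a block of index}\ge t+d\mid\mathcal F_t)\le A/d.$$

*Then a deterministic strategy with $q$ probes hits block $T$ with probability at most $16(1+\log_2T)\sqrt{Aq/T}$.*

*Proof.* The *progress* is the largest block index hit so far, initially zero. Consider the intervals $(t,t+d]\subset(0,T]$ where $d$ is a power of two dividing $t$. Mark such an interval if a probe made at progress in $[t-3d,t]$ hits a block of index at least $t+d$.

Every increase in progress contains a marked interval of at least a quarter of its length. If block $T$ is hit, the marked intervals therefore have total length at least $T/4$.

Fix $d$ and $\kappa>0$. Call an interval *heavy* if more than $\kappa d$ probes are made at progress in $[t-3d,t]$. Each probe counts for at most four intervals, so the heavy ones have total length at most $4q/\kappa$.

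For a given interval, run the strategy on the path truncated after block $t$. List its first $\lfloor\kappa d\rfloor$ probes made at progress at least $t-3d$. This list is $\mathcal F_t$-measurable. The true and truncated runs make the same probes up to and including the first hit beyond block $t$. If the interval is marked but not heavy, some listed vertex therefore lies in a block of index at least $t+d$. This has probability at most $\kappa A$.

The expected marked length for this $d$ is thus at most $4q/\kappa+\kappa AT$. Take $\kappa=2\sqrt{q/(AT)}$, sum over $d$, and apply Markov's inequality. □

Let $n=2^J$. For $0\le j<J$, let $\xi^j$ be piecewise linear with knots at the multiples of $2^j$. Its value at zero is zero, and its other knot values are independent and uniform in $[0,2^j]$. Take these processes independent, and put $\xi=\lfloor\sum_j\xi^j\rfloor$. Let $\mathcal F_t$ contain the knot values of each $\xi^j$ at times below $t+2^j$. Then

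$$0\le\xi<n,\qquad|\xi(t+1)-\xi(t)|\le J,\qquad\mathbb P(\xi(t+d)=u\mid\mathcal F_t)\le\frac8{\min(d,n)}.\tag{8}$$

For the last bound with $d\ge2$, take the largest $j$ with $2^{j+1}\le\min(d,n)$. The knot values of $\xi^j$ surrounding $t+d$ are independent of $\mathcal F_t$, and one has interpolation weight at least $1/2$. The sum therefore has conditional density at most $2^{1-j}$.

### 6.2. Randomised strategies

**Lemma 6.3.** *Let $m\ge2$, and let $n=2^J$ be a sufficiently large power of four. There is a random rising path in $[0,2n]^m$, of width $O(Jn^{m/2-1})$, such that probing its end with probability at least $1/2$ requires $n^{m/2}/J^{O(1)}$ probes.*

*Proof.* Put $m_2=\lfloor m/2\rfloor$, $m_1=m-m_2$ and $\rho=n^{m/2-m_2}\in\{1,\sqrt n\}$. Let $o(0),o(1),\dots$ traverse $\{0,\dots,n-1\}^{m_2-1}\times\{1,\dots,n\}$ in snake order, starting at $(0,\dots,0,1)$ and with nondecreasing last coordinate. Take independent copies $\xi_i$ of $\xi$. For $0\le t\le T=n^{m/2}-1$, set

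$$W(t)=\Big(\xi_1(t)+(J+1)\operatorname{dist}(t,2\rho\mathbb Z),\ \xi_2(t),\dots,\xi_{m_1}(t),\ o(\lfloor t/\rho\rfloor)\Big).$$

The path begins with $0$ and $W(0)=e_m$. Block $t$ leads from $W(t-1)$ to $W(t)$, adjusting the coordinates in order.

While the last $m_2$ coordinates stay fixed, each block starts with a non-zero move in the first coordinate, always in the same direction. The path is therefore self-avoiding. Each block has $O(J)$ vertices, which gives the width.

A given vertex can lie in only $\rho+1$ blocks, determined by its last $m_2$ coordinates. By (8), its conditional probability of lying in block $t'>t$ is $O(J^m)\min(t'-t,n)^{-m_1}$. Sum over the possible $t'\ge t+d$, where $d\le T$. Apart from the factor $O(J^m)$, the sum is at most $2/d$ for even $m$. For odd $m$ we have $m_1\ge2$, and it is at most

$$\sum_{j\ge d}j^{-2}+(\rho+1)n^{-m_1}\le4/d.$$

Lemma 6.2 applies with $A=O(J^m)$. Conditioning on the random choices of a strategy extends the conclusion to randomised strategies. □

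### 6.3. Deterministic strategies

**Lemma 6.4.** *Let $m\ge3$, and let $n=2^J$ be sufficiently large. For every deterministic strategy there is a rising path in $[0,4n]^m$, of width $O(Jn^{m-2})$, whose end is not among the first $n^{m-1}/(2J^8)$ probes.*

*Proof.* Let $D_0=\{0,\dots,n-1\}^{m-1}$ and $D_1=D_0+2ne_1$. A *pass* from the horizontal position $x\in D_0$ is the following random path at constant height. Block $t$, for $1\le t\le n$, takes one step along $e_1$ and then moves the second coordinate to $x_2+\xi(t)$. Block $n$ continues to an independent uniform point $x'\in D_1$, adjusting the coordinates in order. A pass from $D_1$ uses $-e_1$ and ends in $D_0$.

A pass is self-avoiding and has $O(nJ)$ vertices. It never returns to its initial first coordinate. It has two further properties.

(a) Lemma 6.2 applies with $T=n$ and $A=O(J)$. Indeed, (8) covers the first $n$ steps along $e_1$ with their transverse moves, and also the straight segment that follows. Lying on the remainder requires $x'_1$ to take a prescribed value, which has probability at most $1/n$.

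(b) If $x_1$ is fixed and $x_2,\dots,x_{m-1}$ are independent and uniform, a given vertex lies on the pass with probability $O(Jn^{2-m})$. To see this, condition on $\xi$. Lying on the first part prescribes $x_3,\dots,x_{m-1}$ and confines $x_2$ to $O(J)$ values. Lying on any later segment prescribes $m-2$ independent uniform coordinates of $x$ and $x'$.

We build the path in $S=\lfloor n^{m-2}J^{-4}\rfloor$ stages. Each stage adds one pass and answers $q_0=\lfloor nJ^{-4}\rfloor$ probes. Call a height *spoilt* if it carries $p_0=\lceil n^{m-3}J^{-3}\rceil$ passes, or more than $n^{m-2}J^{-2}$ probed vertices.

The invariant has three parts. The current path agrees with all answers given. Its end has not been probed. With probability at least $3/4$, a random pass from its end avoids the earlier path and all probed vertices. The invariant holds for the initial path $0,e_m$.

To perform a stage, draw a pass. Answer the next $q_0$ probes according to the current path extended by blocks $1,\dots,n-1$, retaining the old answers at vertices already probed or already on the path. The set $Q$ of all probes so far depends on $\xi$ but not on $x'$. Append the whole pass. Then, if the current height is spoilt, go straight up to the next unspoilt height. The new height is also independent of $x'$.

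Four things can go wrong.

1. The pass meets the earlier path or an earlier probe. This has probability at most $1/4$.
2. A new probe hits block $n$. By (a) and Lemma 6.2, this has probability $O(J^{-1/2})$.
3. The vertical line through $x'$ meets $Q$. This has probability at most $Sq_0n^{1-m}\le J^{-8}$.
4. The third part of the invariant fails at the new end.

To bound the last event, condition on $\xi$ and $x_1'$. The new height is unspoilt, so apart from the new end it carries at most

$$n^{m-2}J^{-2}+(p_0-1)\,O(nJ)=O(n^{m-2}J^{-2})$$

probed or path vertices. The next pass cannot meet those with first coordinate $x_1'$. The others do not depend on $x_2',\dots,x_{m-1}'$. By (b), the next pass meets one of them with probability $O(1/J)$ on average. Markov's inequality bounds the probability of the fourth event by $O(1/J)$.

For large $n$, some outcome avoids all four events. Fixing this outcome preserves the invariant.

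At most $S/p_0+Sq_0J^2n^{2-m}=O(n/J)$ heights are ever spoilt, so the path stays in $[0,4n]^m$. Its width is $O(p_0nJ)=O(Jn^{m-2})$, and $Sq_0\ge n^{m-1}/(2J^8)$. □

### 6.4. Optimality of the exponents

**Theorem 6.5.** *For every $m\ge2$ there is a constant $C$ such that the following holds for all sufficiently small $\tau$. Consider instances on $\mathbb R^m$ in which $f$ has the form (1) over an orthant with $r_f\le C\log\tau^{-1}$, the function $\nu$ is polyhedral, Assumption 2.1(i) holds with $\psi=1/2$ and $\varrho=\sqrt m$, and $|\langle c_f,\cdot\rangle|\le\bar\epsilon$ on $V_f$. Suppose a method knows $f$, accesses $\nu$ only through the subproblem oracle, and must return a $\tau\bar\epsilon$-semi-critical point.*

*(i) A deterministic method needs at least $\tau^{-(m-1)/(m+1)}(\log\tau^{-1})^{-C}$ calls in the worst case.*

*(ii) A randomised method that succeeds with probability at least $1/2$ on every instance needs at least $\tau^{-m/(m+4)}(\log\tau^{-1})^{-C}$ calls in the worst case.*

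*Proof.* Apply Lemma 6.1 and Proposition 5.3 to the paths of Lemma 6.3, on the grid of side $2n$. Here $\epsilon$ depends only on $m$, and $N=O(Jn^{m/2})$. The scale of the data is thus at most $C'n^{(m+4)/2}J^2$ for a constant $C'$. Choose the largest power of four $n$ for which this is at most $\epsilon/\tau$, and set $\bar\epsilon=\epsilon/\tau$. Then $J$ and $r_f$ are $O(\log\tau^{-1})$. The required $n^{m/2}/J^{O(1)}$ calls give (ii).

For $m\ge3$, use Lemma 6.4 in the same way. Now $N=O(Jn^{m-1})$, the scale is $O(n^{m+1}J^2)$, and $n^{m-1}/J^{O(1)}$ calls are needed. This gives (i). For $m=2$ both exponents equal $1/3$, so (i) follows from (ii). □

## 7. Concluding remarks

Consider the setting of [17, Theorem 5.1], with $f$ in conic form and $\nu$ given by an oracle, under the range condition. Theorem 4.1, Remark 4.1 and Theorem 6.5 determine the best exponent $\alpha$ in a bound of the form $\operatorname{poly}(r_f)\,\tau^{-\alpha}$, up to logarithms, for each fixed $k\ge2$. It is $(k-1)/(k+1)$ deterministically and $k/(k+4)$ with randomisation. Randomisation therefore lowers the exponent exactly when $k\ge3$.

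The gain over SCP disappears once $k$ is of order $\log\Lambda$. Our bounds also depend on the scale of the data rather than on the initial objective gap, so SCP may be faster from a very good starting point. Newton steps are counted in exact arithmetic, and we have not tested the methods numerically. Finally, the lower bound does not cover methods that inspect the conic data of $\nu$ directly.
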